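\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mass}[1]{\langle#1\rangle}

\title{Convergence and Blow-Up Beyond the Monotone Envelope for
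High-Dimensional Semi-Discrete Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The centered scheme with artificial viscosity $Nh$ for a first-order
Hamilton--Jacobi--Bellman (HJB) equation is monotone when the dynamics
satisfy $\max_i|f_i|\le2N$. We determine, up to absolute constants, how far
this condition can be violated in dimension $d$ without losing convergence.
If $\max_i|f_i|\le2N(1+c_0/d)$, with $c_0>0$ absolute, the scheme converges
to the viscosity solution at rate $O(\sqrt h)$ for all bounded Lipschitz
data. It also satisfies a gradient bound and a residual certificate with
constants independent of $h$ and $d$. The scheme is not filtered, and
neither strict convexity nor semiconcavity is assumed. The proof represents
the stencil, which has negative jump rates, by a Markov chain on a family of
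signed kernels. Conversely, if the relative excess is larger than $6/d$, or
larger than $2/(d-1)$ when $d=2^m-1\ge3$, the scheme blows up as
$h\downarrow0$ for a box-constrained problem with a fixed smooth terminal
cost. The unstable mode is built from a Hamming code.
\end{abstract}

\noindent\textbf{Keywords:} Hamilton--Jacobi--Bellman equations, nonmonotone
finite differences, artificial viscosity, uniformization, a posteriori error
estimates, nonlinear instability

\medskip
\noindent\textbf{Mathematics Subject Classification:} 65M06, 65M12, 65M15,
49L25

\section{Introduction}

Centered differences with artificial viscosity $Nh$ turn a first-order HJB
equation into a Bellman equation that couples only $2d+1$ values of the
unknown. Kim, Kim, Cho, and Kim \cite{kim} use this equation as the target
of neural policy iteration in dimensions up to $1024$. Their theory rests on
the envelope $\max_i|f_i|\le2N$, which is necessary and sufficient for the
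stencil to generate a Markov chain. There are two reasons to work at the
edge of the envelope: viscosity biases the value, and a learned drift need
not respect a bound fixed in advance. Indeed, the sufficient monotonicity
test of \cite{kim} fails at two of three reported data budgets, although the
computed values remain accurate. We ask whether the threshold for
nonnegative rates is also the threshold for convergence.

\subsection{Contributions}

The two thresholds differ in every dimension, and they merge as
$d\to\infty$. Let $\eps_d^*$ be the supremum of those $\eps\ge0$ for which
the scheme converges on every bounded Lipschitz control problem in $\R^d$
with $\max_i|f_i|\le2N(1+\eps)$. Theorem~\ref{thm:margin} states that
\[
 \frac{c_0}{d}\le\eps_d^*\le\frac6d,\qquad d\ge1.
\]

For the lower bound, we extend uniformization to negative rates by letting
the chain carry a signed kernel close to the unit mass. This gives a
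comparison principle up to the oscillation across one cell, provided the
relative excesses of the $d$ coordinates sum to at most $c_0$. A gradient
bound, a residual certificate, and the rate $O(\sqrt h)$ follow.

For the upper bound, we construct an exact exponentially growing solution
from a perfect binary code and embed it at all small scales in one smooth
terminal cost. At $d=1024$, an excess of $0.2\%$ already causes blow-up.
Every constant-coefficient linearization of the scheme is dissipative, so
von Neumann analysis does not detect this instability.

\subsection{Scope of the Analysis}

Time is continuous and the domain is $\R^d$. The constant $c_0$ produced by
the proof is very small, so the result identifies the order of $\eps_d^*$
and gives no practical rule for choosing $N$. The certificate applies to the
Bellman residual of any candidate, however it was computed. It has no
analogue for arbitrary frozen Borel feedbacks, and convergence fails for
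nonconvex Hamiltonians; see Remark~\ref{rem:structure}.

\section{Relation to Existing Monotone and Nonmonotone Schemes}

Convergence of monotone schemes is classical \cite{cl,bs,kd}. For the
present scheme, Tang, Tran, and Zhang \cite{ttz} prove the rate $O(\sqrt h)$
inside the envelope, and \cite{kim} supplies uniformization and residual
certificates there. Outside the monotone class, filtered and almost monotone
schemes converge because they differ from a monotone scheme by a term that
vanishes with the mesh \cite{fo,bfs,warin}. Semiconcavity yields results for
strictly convex Hamiltonians \cite{ls,lt,ferretti}. The recent criterion of
Basti and Camilli \cite{bc} assumes stability and a local comparison
property, which they verify for two one-dimensional schemes. For
one-dimensional conservation laws, a single entropy inequality requires less
viscosity than monotonicity \cite{tadmor}. In our setting the negative rates
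have size $1/h$, the dimension is arbitrary, and stability is part of what
must be proved. We know of no earlier convergence theorem for general
Lipschitz control problems beyond the envelope, nor of an earlier estimate
of how the admissible excess depends on $d$.

Several ingredients have precedents. Representing a signed linear system by
a positive one through an invariant cone is the method of positive
realization \cite{bf}. Our finite-range step is a discrete Harnack-type
estimate in the spirit of two-point maximum principles \cite{ac}. The
Fourier bound on products of stencils is standard in maximum-norm stability
theory \cite{thomee}. The passage from comparison to a rate uses mollified
subsolutions, as in \cite{krylov,bj}.

\section{Problem Formulation and the Monotonicity Excess}

\subsection{The Control Problem}

Let $U$ be a nonempty compact metric space, let $T>0$, and let
$\tau\in[0,T]$ be the time to go. We write $|\cdot|_1$ and $|\cdot|_\infty$
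for the $\ell^1$ and $\ell^\infty$ norms on $\R^d$, and
$\norm{\cdot}_\infty$ for the pointwise supremum norm.

\begin{assumption}[Lipschitz data]\label{ass:data}
The maps $f:[0,T]\times\R^d\times U\to\R^d$,
$L:[0,T]\times\R^d\times U\to\R$, and $g:\R^d\to\R$ are bounded and
continuous. For some $K\ge0$, each of
\[
 |f(\tau,x,u)-f(\tau,y,u)|_1,\qquad |L(\tau,x,u)-L(\tau,y,u)|,\qquad
 |g(x)-g(y)|
\]
is at most $K|x-y|_1$ for all $\tau,x,y,u$.
\end{assumption}

The $\ell^1$ norm is chosen so that $K$ does not grow with $d$ for chains
with uniformly Lipschitz local interactions. For a Borel control
$u:[0,T]\to U$, set
\[
 J^u(\tau,x)=g(X_0)+\int_0^\tau L(s,X_s,u(s))\dd s,\qquad
 \dot X_s=-f(s,X_s,u(s)),\quad X_\tau=x.
\]
The value function $V=\inf_uJ^u$ is the viscosity solution of
\begin{equation}\label{eq:hjb}
 \partial_\tau V=\min_{u\in U}\{f(\tau,x,u)\cdot\nabla V+L(\tau,x,u)\},
 \qquad V(0,\cdot)=g.
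\end{equation}
We use the following standard facts \cite{bcd}. The functions $J^u$ and $V$
are Lipschitz in $(\tau,x)$, with spatial constant $K(1+T)e^{KT}$ for
$|\cdot|_1$. Equation \eqref{eq:hjb} holds almost everywhere, and $J^u$
satisfies almost everywhere the linear equation in which the minimum is
replaced by evaluation at $u(\tau)$.

\subsection{The Scheme and Its Residual}

Fix $N,h>0$. For $a\in\R^d$, define
\[
 \cB_av(x)=\sum_{i=1}^d\sum_{\pm}\frac{N\pm a_i/2}{h}
 \bigl[v(x\pm he_i)-v(x)\bigr].
\]
This is $a\cdot\nabla_0^hv+Nh\Delta_hv$, where $\nabla_0^h$ is the centered
gradient and $\Delta_h$ is the discrete Laplacian. The semi-discrete Bellman
equation is
\begin{equation}\label{eq:scheme}
 \partial_\tau V^h=F_\tau[V^h],\quad V^h(0,\cdot)=g,\qquad
 F_\tau[v](x)=\min_{u\in U}\{\cB_{f(\tau,x,u)}v(x)+L(\tau,x,u)\}.
\end{equation}
Since $F_\tau$ is Lipschitz in the supremum norm, Picard iteration gives a
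unique bounded solution for every $N$ and $h$. With $M_i=\sup|f_i|$, define
the coordinate excesses and the total excess by
\[
 \eps_i=\max\Bigl\{\frac{M_i}{2N}-1,\,0\Bigr\},\qquad
 \cE=\sum_{i=1}^d\eps_i.
\]
The monotone envelope is the case $\cE=0$.

A \emph{candidate} is a bounded function $W$ on $[0,T]\times\R^d$ that is
Lipschitz in $\tau$, uniformly in $x$. Its residual is
$\cR[W]=\partial_\tau W-F_\tau[W]$. Bounds on the residual are required to
hold, for each $x$, at almost every $\tau$. The oscillation of a bounded
function across one cell is
\[
 |v|_h=\max_i\sup_x|v(x+he_i)-v(x)|.
\]

\subsection{Kernels}

A \emph{kernel} is a map $\phi:\Z^d\to\R$ with
$\norm\phi_*:=\sum_z(1+|z|_1)|\phi(z)|<\infty$. We identify it with the
operator $\sum_z\phi(z)S^z$, where $S^zv(x)=v(x+hz)$. Kernels form a
commutative Banach algebra under convolution, with unit $1=S^0$.
Inequalities and absolute values of kernels are understood coefficientwise.
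The mass of $\phi$ is $\mass\phi=\sum_z\phi(z)$. If $\mass\phi=1$, then
\begin{equation}\label{eq:near}
 \norm{\phi v-v}_\infty\le\sum_z|\phi(z)|\,|z|_1\,|v|_h
 \le\norm{\phi-1}_*\,|v|_h.
\end{equation}
In one dimension, with $S$ the unit shift, set
\[
 P_b=\frac{1-b}4\,S^{-1}+\frac12+\frac{1+b}4\,S.
\]
If $P_b^{(i)}$ denotes this kernel acting in coordinate $i$, then
\begin{equation}\label{eq:split}
 \cB_a=\frac{4N}h\sum_{i=1}^d\bigl(P^{(i)}_{a_i/(2N)}-1\bigr).
\end{equation}

\section{Uniformization on Signed Kernels}

For $|b|\le1$, the kernel $P_b$ is a convex combination of shifts of $1$.
For $|b|\le1+\eps$, we look for a family $\cK$ of kernels near $1$ such that
$P_b$ maps each member to a convex combination of shifts of members. The
first two subsections construct this family in one dimension. In them,
\[
 \gamma=\frac1{132},\qquad 0\le\eps\le\frac{\gamma^2}8,\qquad
 \theta=\frac{4\eps}\gamma\le\frac\gamma2.
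\]

\subsection{A Finite-Range Step}

For a kernel supported in $[-4,4]$, define the seminorm
\[
 [\phi]=\sum_zw_{|z|}|\phi(z)|,\qquad
 (w_0,w_1,w_2,w_3,w_4)=(0,1,16,192,2040).
\]
Let $\cC$ be the set of kernels supported in $[-3,3]$ with $\mass\phi=1$ and
$[\phi]\le\theta$. The weights have two useful properties. They are strictly
log-concave, which will give a contraction. Also, the seventh difference
\[
 \omega=S^{-3}(S-1)^7=S^4-7S^3+21S^2-35S+35-21S^{-1}+7S^{-2}-S^{-3}
\]
satisfies
\begin{equation}\label{eq:fold}
 [S^4-\omega]=8w_3+28w_2+56w_1=w_4.
\end{equation}
The reflection of $\omega$ under $z\mapsto-z$ is $-S^{-1}\omega$. Set
$\cZ_0=\{s\omega+s'S^{-1}\omega:|s|+|s'|\le\eps\}$.

The set $\cC$ has the desired invariance up to an element of $\cZ_0$.

\begin{lemma}\label{lem:local}
If $\phi\in\cC$ and $|b|\le1+\eps$, there are a probability vector
$(p_{-1},p_0,p_1)$ and kernels $\phi_j\in\cC+\cZ_0$ such that
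$P_b\phi=\sum_{j=-1}^1p_jS^j\phi_j$.
\end{lemma}

\begin{proof}
If $|b|\le1$, take $\phi_j=\phi$ and $p_j=P_b(j)$. Both $\cC$ and $\cZ_0$
are invariant under reflection, so we may assume $1<b\le1+\eps$. Let
$(\beta_1,\beta_2,\beta_3)=(\frac1{32},\frac1{14},\frac1{11})$ and
\[
 \chi=\sum_{z=1}^3\Bigl\{\phi(z)\bigl(\beta_zS^z-S^{z-1}\bigr)
 +\phi(-z)\bigl(S^{-z}-\beta_zS^{-z-1}\bigr)\Bigr\}.
\]
Since $P_b=\frac12(1+S)+\frac{b-1}4(S-S^{-1})$, we have
\[
 P_b\phi=\tfrac12\psi_0+\tfrac12S\psi_1,\qquad
 \psi_0=\phi+S\chi+\tfrac{b-1}2(S-S^{-1})\phi,\qquad \psi_1=\phi-\chi.
\]
Expanding the definition of $\chi$ gives
\begin{align*}
 \phi+S\chi&=\phi(0)+\sum_{z=1}^3\Bigl\{\phi(z)\beta_zS^{z+1}
 +\phi(-z)\bigl((1-\beta_z)S^{-z}+S^{-z+1}\bigr)\Bigr\},\\
 \phi-\chi&=\phi(0)+\sum_{z=1}^3\Bigl\{\phi(z)
 \bigl((1-\beta_z)S^z+S^{z-1}\bigr)+\phi(-z)\beta_zS^{-z-1}\Bigr\}.
\end{align*}
For $z=1,2,3$, respectively,
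\[
 \frac{\beta_zw_{z+1}}{w_z}=\frac12,\ \frac67,\ \frac{85}{88},\qquad
 \frac{(1-\beta_z)w_z+w_{z-1}}{w_z}
 =\frac{31}{32},\ \frac{111}{112},\ \frac{131}{132}.
\]
All six numbers are at most $1-\gamma$. Hence $[\phi+S\chi]$ and
$[\phi-\chi]$ are at most $(1-\gamma)\theta$.

Next, $\sum_{z\ne0}|\phi(z)|\le\theta$, so $|\mass\chi|\le\theta$ and
$|\phi(0)|\le1+\theta$. Because $w_{z+1}+w_{z-1}\le16w_z$ for $z=1,2,3$,
\[
 [(S-S^{-1})\phi]\le2|\phi(0)|+16[\phi]\le4.
\]
It follows that, for $j=0,1$,
\[
 [\psi_j]\le(1-\gamma)\theta+2\eps=(1-\gamma/2)\theta
 \le(1-\theta)\theta\le\theta\mass{\psi_j}.
\]
Set $p_{-1}=0$, and for $j=0,1$ set $p_j=\mass{\psi_j}/2>0$ and
$\phi_j=\psi_j/\mass{\psi_j}$. Then $p_0+p_1=1$, and each $\phi_j$ is
supported in $[-4,4]$, has mass one, and satisfies $[\phi_j]\le\theta$.

Finally, let $r_j=\phi_j(4)\omega-\phi_j(-4)S^{-1}\omega$. Subtracting $r_j$
removes the coefficients at $\pm4$ and preserves the mass. By
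\eqref{eq:fold} and its reflection, it does not increase the seminorm. Thus
$\phi_j-r_j\in\cC$. Moreover
$|\phi_j(4)|+|\phi_j(-4)|\le\theta/w_4\le\eps$, so $r_j\in\cZ_0$.
\end{proof}

\subsection{An Invariant Family in One Dimension}

One remainder is created at every step, and there are of order $1/h$ steps,
so the remainders cannot be treated as errors. We keep them in the state.
Since they are seventh differences, later steps damp them at a summable
rate.

\begin{lemma}\label{lem:family}
There are an absolute constant $C_1$ and a set $\cK_\eps\ni1$ of kernels of
mass one with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $|(\phi-1)(z)|\le C_1\eps(1+|z|)^{-3}$ for all $\phi\in\cK_\eps$ and
$z\in\Z$.
\item If $\phi\in\cK_\eps$ and $|b|\le1+\eps$, then
$P_b\phi=\sum_{j=-1}^1p_jS^j\phi_j$ for a probability vector $(p_j)$ and
some $\phi_j\in\cK_\eps$.
\end{enumerate}
\end{lemma}

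\begin{proof}
For $n\ge0$, let $\cZ_n$ be the convex hull of the kernels
\[
 \pm\eps\,S^y\omega P_{b_1}\cdots P_{b_n},\qquad
 -n-1\le y\le n,\quad |b_k|\le1+\eps.
\]
For $n=0$ this agrees with the earlier definition. Let
$\cK_\eps=\bigcup_{m\ge0}(\cC+\cZ_0+\dots+\cZ_m)$. Its members have mass
one because $\mass\omega=0$.

To prove (ii), write $\phi=\phi'+r$ with $\phi'\in\cC$ and
$r\in\cZ_0+\dots+\cZ_m$. Lemma~\ref{lem:local} applied to $\phi'$ gives
\[
 P_b\phi=\sum_{j=-1}^1p_jS^j\bigl(\phi_j'+S^{-j}P_br\bigr),\qquad
 \phi_j'\in\cC+\cZ_0.
\]
Since $S^{-j}P_b\cZ_n\subset\cZ_{n+1}$, each kernel in parentheses lies in
$\cK_\eps$.

To prove (i), let $t\in[-\pi,\pi]$ and $s=\sin^2(t/2)\ge t^2/\pi^2$. As
$b^2\le3/2$, the symbol of $P_b$ satisfies
\[
 |\widehat P_b(t)|^2=(1-s)\bigl(1+(b^2-1)s\bigr)\le e^{-s/2}.
\]
Also $|\widehat\omega(t)|\le|t|^7$. For $r\in\cZ_n$, Fourier inversion
yields
\[
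 |r(z)|\le\frac\eps{2\pi}\int_{-\pi}^\pi|t|^7e^{-nt^2/(4\pi^2)}\dd t
 \le C\eps(1+n)^{-4},
\]
with $C$ absolute. Furthermore $r(z)=0$ for $|z|>2n+4$. Summing over
$n\ge\max\{0,(|z|-4)/2\}$ bounds the total remainder by a constant times
$\eps(1+|z|)^{-3}$. For $\phi'\in\cC$, the kernel $\phi'-1$ is supported in
$[-3,3]$ and has coefficients at most $\theta=528\eps$ in absolute value.
\end{proof}

\subsection{Products and Sign Correction}

Products of the one-dimensional kernels have no useful sign pattern.
However, they share a summable majorant, and convolution with a fixed kernel
preserves the invariance. This allows us to impose the signs afterwards.

\begin{theorem}\label{thm:chain}
There are absolute constants $c_0\in(0,1)$ and $C_0$, with $C_0c_0\le1/4$,
such that the following holds. If $\cE\le c_0$, there is a nonempty set
$\cP$ of pairs $(\phi^+,\phi^-)$ of kernels on $\Z^d$ of mass one, and every
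pair satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\phi^+\ge0$, and $\phi^-(z)\le0$ for $z\ne0$;
\item $\norm{\phi^\pm-1}_*\le\delta:=C_0\cE$;
\item for every $a\in\R^d$ with $|a_i|\le M_i$, there are a finite
probability vector $(p_k)$, points $z_k\in\Z^d$, and pairs
$(\phi_k^+,\phi_k^-)\in\cP$ such that, for both signs,
\[
 \cB_a\phi^\pm=\Lambda\Bigl(\sum_kp_kS^{z_k}\phi_k^\pm-\phi^\pm\Bigr),
 \qquad\Lambda=\frac{4dN}h.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c_0\le\gamma^2/8$. Let $\cK$ consist of the products
$\phi=\phi_1\cdots\phi_d$, where $\phi_i\in\cK_{\eps_i}$ acts in coordinate
$i$. Let $q_i$ be the kernel on the $i$th axis with coefficients
$C_1\eps_i(1+|z_i|)^{-3}$, so that $\norm{q_i}_*\le3C_1\eps_i$.
Lemma~\ref{lem:family}(i) gives
\[
 |\phi-1|\le Q:=\prod_{i=1}^d(1+q_i)-1,\qquad
 \norm Q_*\le e^{3C_1\cE}-1.
\]
For small $c_0$, the series $G=\sum_{n\ge1}Q^n$ converges, and
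$\norm G_*\le6C_1\cE\le1/2$. Define $\cP$ to be the set of pairs
\[
 \phi^\pm=\frac{(1\pm G)\phi}{1\pm\mass G},\qquad\phi\in\cK.
\]
Since $|(1\pm G)(\phi-1)|\le Q+GQ=G$, we have
\[
 1\le(1+G)\phi\le1+2G,\qquad 1-2G\le(1-G)\phi\le1.
\]
This proves (i). It also gives
$\norm{\phi^\pm-1}_*\le3\norm G_*/(1-\norm G_*)\le36C_1\cE$, which is (ii)
with $C_0=36C_1$. Decrease $c_0$ so that $C_0c_0\le1/4$.

For (iii), note that $|a_i|/(2N)\le1+\eps_i$. Apply
Lemma~\ref{lem:family}(ii) to the $i$th factor of $\phi$ in the $i$th term
of \eqref{eq:split}. This gives
\[
 \cB_a\phi=\Lambda\Bigl(\sum_{i=1}^d\sum_{j=-1}^1\frac{p_{ij}}d\,
 S^{je_i}\phi_{ij}-\phi\Bigr),\qquad\phi_{ij}\in\cK.
\]
Now multiply by $(1\pm G)/(1\pm\mass G)$.
\end{proof}

\section{Comparison, Residual Certificates, and the Continuous Limit}

Throughout this section, Assumption~\ref{ass:data} holds, $\cE\le c_0$, and
$\delta=C_0\cE\le1/4$. The letter $C$ denotes constants that depend only on
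$K$ and $T$.

\subsection{Comparison up to One Cell}

A minimizing control at $x$ attains the Bellman minimum at $x$ and bounds it
from above at every other point. The sign pattern of $\phi^-$ is the one
that combines these facts into a single inequality.

\begin{theorem}\label{thm:comparison}
Let $W_1,W_2$ be candidates with $\cR[W_1]\le r_1(\tau)$ and
$|\cR[W_2]|\le r_2(\tau)$, where $r_1,r_2\ge0$ are continuous. Set
$\Omega(\tau)=|W_1(\tau)|_h+|W_2(\tau)|_h$. Then
\begin{align}
 \sup_x(W_1-W_2)(\tau,x)\le{}&\sup_x(W_1-W_2)(0,x)
 +\delta\bigl(\Omega(0)+\Omega(\tau)\bigr)\nonumber\\
 &+\int_0^\tau\bigl[r_1+2r_2+\delta K(2h+\Omega)\bigr](s)\dd s.
 \label{eq:comparison}
\end{align}
The same holds if the residuals are formed with a fixed Borel control
$u(\tau)$ in place of the minimum over $U$.
\end{theorem}

\begin{proof}
Let $\rho(s)$ be the integrand in \eqref{eq:comparison}, and define the
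Lipschitz function
\[
 m(\tau)=\sup\bigl\{(\phi^+W_1-\phi^-W_2)(\tau,x):
 x\in\R^d,\ (\phi^+,\phi^-)\in\cP\bigr\}.
\]
Fix $x$ and a pair, and let $v(\tau)=(\phi^+W_1-\phi^-W_2)(\tau,x)$. The
lattice $x+h\Z^d$ is countable. Hence, for almost every $\tau$, the time
derivatives exist and the residual bounds hold at all of its points. At such
a time, $v$ can be differentiated termwise by dominated convergence.

Choose $u$ attaining the minimum in $F_\tau[W_2](x)$; for the last
assertion, take $u=u(\tau)$. Set $a=f(\tau,x,u)$ and
\[
 E_j(y)=\partial_\tau W_j(\tau,y)-\cB_aW_j(\tau,y)-L(\tau,x,u),
 \qquad j=1,2.
\]
The control $u$ is admissible at $x+hz$, and each centered difference
quotient of $W_j$ is bounded by $|W_j|_h/h$. Assumption~\ref{ass:data}
therefore gives
\[
 E_j(x+hz)\le r_j+K|z|_1(h+|W_j|_h),\qquad z\in\Z^d,\quad j=1,2.
\]
By the choice of $u$, we also have $E_2(x)\ge-r_2$. Use this lower bound at
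the only positive coefficient $\phi^-(0)$ of $\phi^-$, and use the upper
bound at all other coefficients of $\phi^-$ and $\phi^+$.
Theorem~\ref{thm:chain}(i)--(ii) yields
\[
 (\phi^+E_1-\phi^-E_2)(x)\le r_1+(1+\delta)r_2+\delta K(2h+\Omega)\le\rho.
\]
The running cost cancels on the left because the two kernels have equal
mass. Since $\cB_a$ commutes with kernels, Theorem~\ref{thm:chain}(iii)
gives
\[
 v'\le(\cB_a\phi^+W_1-\cB_a\phi^-W_2)(\tau,x)+\rho\le\Lambda(m-v)+\rho.
\]
Let $\bar m(\tau)=m(0)+\int_0^\tau\rho$. Integration gives
\[
 e^{\Lambda\tau}(v-\bar m)(\tau)
 \le\Lambda\int_0^\tau e^{\Lambda s}(m-\bar m)(s)\dd s.
\]
Take the supremum over $x$ and the pair. Gronwall's inequality then shows
that $m\le\bar m$. Finally, \eqref{eq:near} gives
$|m-\sup_x(W_1-W_2)|\le\delta\Omega$ at times $0$ and $\tau$.
\end{proof}

\subsection{Gradient Bound and Residual Certificate}

The oscillation terms in \eqref{eq:comparison} can be absorbed into the left
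side, so no a priori bound on the discrete gradient is needed.

\begin{theorem}\label{thm:certificate}
Let $\ell=(1+3K)e^{3KT}$. Then $|V^h(\tau)|_h\le\ell h$ for all
$\tau\in[0,T]$. Moreover, every candidate $W$ with $|\cR[W]|\le r$, where
$r$ is a constant, satisfies
\[
 \norm{W-V^h}_\infty
 \le e^{KT}\bigl(3\norm{W(0,\cdot)-g}_\infty+4Tr\bigr)+C\cE h.
\]
\end{theorem}

\begin{proof}
Let $y(\tau)=|V^h(\tau)|_h$, so that $y(0)\le Kh$. Apply
Theorem~\ref{thm:comparison} to $W_1(\tau,x)=V^h(\tau,x\pm he_i)$ and
$W_2=V^h$. Here $\Omega=2y$, and we may take $r_1=K(h+y)$ and $r_2=0$.
Maximizing over $i$ and the sign gives
\[
 y(\tau)\le\tfrac32Kh+\tfrac12y(\tau)+\tfrac32K\int_0^\tau(h+y)\dd s.
\]
Gronwall's inequality yields $h+y(\tau)\le\ell h$.

Next let $\xi(\tau)=\norm{(W-V^h)(\tau,\cdot)}_\infty$. Apply
Theorem~\ref{thm:comparison} to $W$ and $V^h$ in both orders. Since
$\Omega\le2\ell h+2\xi$,
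\[
 \xi(\tau)\le\tfrac32\xi(0)+\tfrac12\xi(\tau)+2Tr+C\delta h
 +\tfrac12K\int_0^\tau\xi\dd s.
\]
A second use of Gronwall's inequality completes the proof.
\end{proof}

\subsection{Continuous Limit}

The square-root rate of the monotone scheme persists beyond the envelope.

\begin{theorem}\label{thm:rate}
For every $h>0$,
\[
 \norm{V^h-V}_\infty\le C\bigl(d\sqrt{Nh}+h\bigr).
\]
\end{theorem}

\begin{proof}
Fix a smooth probability density $\eta$ supported in $[-1,1]$. Let
$\sigma=\sqrt{Nh}$ and $\eta_\sigma(x)=\prod_i\sigma^{-1}\eta(x_i/\sigma)$.
Let $J$ be either $V$ or $J^u$, and let $Z=\eta_\sigma*J$ be its spatial
mollification. Since $K(1+T)e^{KT}\le\ell$, the function $Z$ is a candidate
with
\[
 |Z-J|\le\ell d\sigma,\qquad|\partial_iZ|\le\ell,\qquad
 |\partial_i^2Z|\le C/\sigma.
\]
As $M_i\le4N$, Taylor's formula gives
$|\cB_aZ-a\cdot\nabla Z|\le CdNh/\sigma=Cd\sigma$ whenever $|a_i|\le M_i$.
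For each fixed control value, Assumption~\ref{ass:data} also gives
\[
 \bigl|\eta_\sigma*(f\cdot\nabla J+L)-(f\cdot\nabla Z+L)\bigr|
 \le K(1+\ell)d\sigma.
\]

Take $J=V$. By \eqref{eq:hjb}, $\partial_\tau V\le f\cdot\nabla V+L$ almost
everywhere, simultaneously for all control values. The preceding estimates
thus give $\cR[Z]\le Cd\sigma$. Apply Theorem~\ref{thm:comparison} with
$(W_1,W_2)=(Z,V^h)$. By Theorem~\ref{thm:certificate}, $\Omega\le2\ell h$,
and we obtain $V-V^h\le C(d\sigma+h)$.

Now take $J=J^u$ and form the residuals with the fixed control $u(\tau)$.
The residual of $Z$ is at most $Cd\sigma$ in absolute value, and that of
$V^h$ is nonpositive. Theorem~\ref{thm:comparison} with $(W_1,W_2)=(V^h,Z)$
gives $V^h-J^u\le C(d\sigma+h)$. Take the supremum over $u$.
\end{proof}

In particular, the equation formed with a sufficiently accurate learned
model needs no monotonicity margin.

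\begin{corollary}
Suppose $M_i\le2N$ for all $i$. Let $\widetilde f$ satisfy the conditions on
$f$ in Assumption~\ref{ass:data}, and assume
$\bar\eta:=\sum_i\sup|\widetilde f_i-f_i|\le2Nc_0$. Then the solution
$\widetilde V^h$ of \eqref{eq:scheme} with drift $\widetilde f$ satisfies
$\norm{\widetilde V^h-V}_\infty\le C(\bar\eta+d\sqrt{Nh}+h)$.
\end{corollary}

\begin{proof}
The total excess of $\widetilde f$ is at most $\bar\eta/(2N)\le c_0$, so
$|\widetilde V^h(\tau)|_h\le\ell h$. The residual of $\widetilde V^h$ for
the true drift is therefore at most $\ell\bar\eta$ in absolute value. Apply
Theorems~\ref{thm:certificate} and~\ref{thm:rate}.
\end{proof}

\section{Nonlinear Instability and the Critical Excess}

We now take
\begin{equation}\label{eq:box}
 U=[-M,M]^d,\qquad f(\tau,x,u)=u,\qquad L=0,\qquad M=2N(1+\eps).
\end{equation}
For any $x_0\in\R^d$, the function $v(\tau,j)=-V^h(\tau,x_0+hj)$ on
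$[0,T]\times\Z^d$ solves $h\,\partial_\tau v=\cN[v]$, where
\begin{equation}\label{eq:lattice}
 \cN[v](j)=\sum_{i=1}^d\Bigl\{N\bigl[v(j+e_i)-2v(j)+v(j-e_i)\bigr]
 +\frac M2\bigl|v(j+e_i)-v(j-e_i)\bigr|\Bigr\}.
\end{equation}
The operator $\cN$ is positively homogeneous and is unchanged when a
constant is added to $v$. We assume that
\begin{equation}\label{eq:unstable}
 \eps>2\qquad\text{or}\qquad
 (n-1)\eps>2\ \text{ for some }n=2^m-1\le d,\ m\ge2.
\end{equation}

\subsection{A Growing Mode from a Perfect Code}

On a plateau of width two, each coordinate raises $v$ at rate $N\eps/h$
times the height of the plateau. The background also rises, through contact
with the plateaus. A perfect code arranges the plateaus so that every
background point has exactly one such contact.

\begin{lemma}\label{lem:mode}
Under \eqref{eq:unstable}, there are $\lambda,\mu>0$ and a periodic set
$A\subset\Z^d$, with $e_1\in A$ and $-e_1\notin A$, such that
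$\cN[\one_A]=\lambda\one_A+\mu$. Consequently, for every $\alpha>0$,
\[
 Y_\alpha(\tau,j)=\alpha e^{\lambda\tau/h}\one_A(j)
 +\frac{\alpha\mu}\lambda\bigl(e^{\lambda\tau/h}-1\bigr)
\]
solves $h\,\partial_\tau Y_\alpha=\cN[Y_\alpha]$.
\end{lemma}

\begin{proof}
If $\eps>2$, let $A=\{j:j_1\not\equiv2\pmod3\}$. Then $\cN[\one_A]$ equals
$M/2-N=N\eps$ on $A$ and $2N$ off $A$. Take $\mu=2N$ and
$\lambda=N(\eps-2)$.

Otherwise, let $\mathcal H\subset\mathbb F_2^n$ be the Hamming code
\cite{hamming}, the null space of the $m\times n$ matrix whose columns are
the nonzero vectors of $\mathbb F_2^m$. No two codewords differ in exactly
one bit, and every other word differs in one bit from exactly one codeword.
Give $j\in\Z^d$ the label
\[
 y(j)=\bigl(\lfloor j_i/2\rfloor\bmod2\bigr)_{i=1}^n,\qquad\text{and set}
 \quad A=\{j:y(j)\in\mathcal H\}.
\]
For $i\le n$, one of the points $j\pm e_i$ has label $y(j)$, and the other
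has that label with bit $i$ flipped. The directions $i>n$ contribute nothing
to \eqref{eq:lattice}. If $j\in A$, each direction $i\le n$ contributes
$-N+M/2=N\eps$. If $j\notin A$, exactly one direction contributes, and its
contribution is $N+M/2=N(2+\eps)$. Take
\[
 \mu=N(2+\eps),\qquad\lambda=nN\eps-\mu=N\bigl((n-1)\eps-2\bigr).
\]
Finally, $y(e_1)=0$ is a codeword and $y(-e_1)=(1,0,\dots,0)$ is not.
\end{proof}

\subsection{Blow-Up from a Fixed Smooth Terminal Cost}

The initial value of $Y_\alpha$ depends on $h$. To disprove convergence, we
place a small copy of it for every $h$ in a single terminal cost.

\begin{theorem}\label{thm:blowup}
Assume \eqref{eq:box} and \eqref{eq:unstable}. There are
$g\in C_c^\infty(\R^d)$ with $-1\le g\le0$ and constants $c,R>0$ such that,
for each $\tau\in(0,T]$ and all sufficiently small $h$,
\[
 \inf_{|x|_\infty\le R}V^h(\tau,x)\le-\exp\bigl(ch^{-1/3}\bigr).
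\]
The value function of this problem satisfies $-1\le V\le0$.
\end{theorem}

\begin{proof}
We first record a propagation bound. Let $v,\tilde v$ be bounded solutions
of $h\,\partial_\tau v=\cN[v]$. At any point, $|\cN[v]-\cN[\tilde v]|$ is at
most $d(4N+M)$ times the maximum of $|v-\tilde v|$ over the stencil. With
$\Gamma=e\,d(4N+M)$, Gronwall's inequality for the weighted supremum gives
\begin{equation}\label{eq:propagation}
 |v-\tilde v|(\tau,j)\le e^{\Gamma\tau/h}
 \sup_{j'}e^{-|j'-j|_\infty}|v-\tilde v|(0,j').
\end{equation}

Choose a smooth periodic $\Psi:\R^d\to[0,1]$ with $\Psi(y)=\one_A(j)$
whenever $j\in\Z^d$ and $|y-j|_\infty\le1/4$. Choose a smooth
$\zeta:\R^d\to[0,1]$ supported in $(-\frac14,\frac14)^d$ and equal to one on
$[-\frac1{12},\frac1{12}]^d$. With $x_k=e_1/k$, define
\[
 g(x)=-\sum_{k\ge1}e^{-\sqrt k}\,\zeta\bigl(k^2(x-x_k)\bigr)\,
 \Psi\bigl(k^3(x-x_k)\bigr).
\]
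The terms have disjoint supports in $[-2,2]^d$, because
$|x_k-x_{k+1}|_\infty\ge1/(2k^2)$. The derivatives of order $p$ of the $k$th
term are $O(k^{3p}e^{-\sqrt k})$. Hence $g\in C_c^\infty(\R^d)$ and
$-1\le g\le0$. Since $L=0$, the same bounds hold for $V$.

For small $h$, choose $k$ with $(k+1)^{-3}<h\le k^{-3}$, so that
$0\le1-k^3h\le3/k$. Set $v(\tau,j)=-V^h(\tau,x_k+hj)$ and
$\alpha=e^{-\sqrt k}$. If $|j|_\infty\le k/12$, then
$|k^2hj|_\infty\le1/12$ and $|k^3hj-j|_\infty\le1/4$. Thus
$v(0,j)=Y_\alpha(0,j)$ for these $j$, while $|v-Y_\alpha|(0,\cdot)\le1$
everywhere. Let $\tau_h=kh/(24\Gamma)=O(h^{2/3})$. For $s\le\tau_h$,
\eqref{eq:propagation} gives $|v-Y_\alpha|(s,\pm e_1)\le e^{1-k/24}$.
Therefore, for large $k$,
\begin{equation}\label{eq:growth}
 |v(s,e_1)-v(s,-e_1)|\ge\alpha e^{\lambda s/h}-2e^{1-k/24}
 \ge\tfrac12\alpha e^{\lambda s/h},\qquad0\le s\le\tau_h.
\end{equation}

It remains to show that this growth persists after time $\tau_h$. Since
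$v(0,j)=0$ for $|j|_\infty>3/h$, \eqref{eq:propagation} with $\tilde v=0$
gives
\begin{equation}\label{eq:tail}
 |v(s,j)|\le\exp\bigl((\Gamma T+3)/h-|j|_\infty\bigr),\qquad0\le s\le T.
\end{equation}
We may therefore sum the equation over $j$. The second differences sum to
zero, and the remaining terms of \eqref{eq:lattice} are nonnegative. Keep
only the term with $j=0$ and $i=1$. Using $v(0,\cdot)\ge0$ and
\eqref{eq:growth}, we obtain for $\tau\ge\tau_h$
\[
 \sum_jv(\tau,j)\ge\frac M{2h}\int_0^{\tau_h}|v(s,e_1)-v(s,-e_1)|\dd s
 \ge\frac M{4\lambda}\,e^{-\sqrt k}\bigl(e^{\lambda k/(24\Gamma)}-1\bigr).
\]
By \eqref{eq:tail}, the indices with $|j|_\infty>(\Gamma T+4)/h$ contribute
$o(1)$ to the sum. There are $O(h^{-d})$ other indices, and they correspond
to points with $|x|_\infty\le R:=\Gamma T+5$. Since $kh^{1/3}\to1$, one of
them satisfies $v(\tau,j)\ge\exp(ch^{-1/3})$ with $c=\lambda/(48\Gamma)$,
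once $h$ is small.
\end{proof}

\subsection{The Critical Excess}

Let $\eps_d^*$ be the supremum of those $\eps\ge0$ such that $V^h\to V$
locally uniformly for all $T,N>0$ and all data on $\R^d$ that satisfy
Assumption~\ref{ass:data} and $\max_iM_i\le2N(1+\eps)$. The convergence and
blow-up theorems determine its order.

\begin{theorem}\label{thm:margin}
For every $d\ge1$,
\[
 \frac{c_0}d\le\eps_d^*\le\min\Bigl\{2,\frac6d\Bigr\}.
\]
If $d\ge n=2^m-1$ with $m\ge2$, then also $\eps_d^*\le2/(n-1)$.
\end{theorem}

\begin{proof}
If $\eps\le c_0/d$, then $\cE\le c_0$ and Theorem~\ref{thm:rate} applies.
Theorem~\ref{thm:blowup} gives the upper bounds $2$ and $2/(n-1)$. For
$d\le2$, we have $2\le6/d$. For $d\ge3$, the largest admissible $n$
satisfies $n\ge3$ and $d\le2n$, so $2/(n-1)\le3/n\le6/d$.
\end{proof}

Two elementary examples show that the positive margin depends on the
structure of the Bellman equation.

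\begin{remark}[Frozen feedbacks and nonconvex Hamiltonians]
\label{rem:structure}
Let $d=1$, and let $M>2N$ be arbitrarily close to $2N$. On $h\Z$, take the
feedback drift $a(hj)=(-1)^jM$ and the $4$-periodic function $v$ with values
$1,1,-1,-1$ at $j=0,1,2,3$. Then $\cB_{a(x)}v(x)=(M-2N)v(x)/h$. Policy
evaluation for a Borel feedback can thus amplify errors by
$e^{(M-2N)\tau/h}$, so the envelope cannot be relaxed in the frozen-policy
estimates of \cite{kim}.

Next consider $\partial_\tau V^h=Nh\Delta_hV^h+H(\nabla_0^hV^h)$ with the
$M$-Lipschitz function $H(p)=\min\{M|p|-2N,\,M(1-|p|)\}$, which is neither
convex nor concave. Since $H(0)=-2N$ and $H(\pm1)=0$, the function $|x|$ is
a stationary solution on $h\Z$ for every $h$. It is not a viscosity
supersolution of $\partial_\tau V=H(\partial_xV)$, because $H(p)>0$ for
$2N/M<|p|<1$.
\end{remark}

\section{Discussion and Conclusion}

The envelope $\max_i|f_i|\le2N$ is the exact threshold for nonnegative
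rates, for stable evaluation of all Borel feedbacks, and for convergence
with general nonconvex Hamiltonians. For Bellman equations with Lipschitz
data, convergence extends beyond it by a relative margin of order $1/d$. The
two bounds involve the same quantity, the sum of the coordinate excesses. It
controls the size of the signed kernels in the convergence proof and the
growth rate of the Hamming mode. Low-dimensional tests can therefore
overstate how much viscosity may safely be removed in high dimension.

We have not determined the value of $\eps_d^*$ for any $d$. In particular,
we do not know whether $\eps_1^*=2$, or whether $d\eps_d^*\to2$ along
$d=2^m-1$. The Hamming mode uses controls that exceed the envelope in many
coordinates at once. Whether the margin is independent of $d$ when the
velocities lie in a Euclidean ball is also open.

\end{document}
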